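# A Short Proof of the GMM-Lasso Oracle Inequality, with a Correction for the Weighting Matrix

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the oracle inequality of Shi (2016, Theorem 10) for GMM-Lasso in a linear model with many endogenous regressors. Under that article's assumptions, the whole vector of sample moments at the true parameter is negligible relative to the tuning parameter. The result then follows from the triangle inequality and one completed square. We obtain smaller constants and use only part of the assumptions. The published statement needs one correction: its compatibility constant must involve the weighting matrix, as it does in the published proof. We prove the corrected inequality for every admissible weighting matrix, and the uncorrected one when the smallest eigenvalue of that matrix is at least 1/4. An example shows that the uncorrected inequality is false in general.

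**Keywords** Compatibility constant; Endogeneity; GMM; Lasso; Oracle inequality.

**JEL Classification** C13; C26; C55.

## 1. INTRODUCTION

Demand systems and household expenditure equations can contain many endogenous regressors, of which only a few matter. A natural estimator for such models adds the $l_1$-penalty of Tibshirani (1996) to the generalized method of moments (GMM) criterion, following Caner (2009). Shi (2016) studies this estimator, GMM-Lasso, when the numbers of regressors and instruments diverge more slowly than the sample size. His main theorem bounds its error by that of an oracle who knows which coefficients are large.

The original proof adapts Bühlmann and van de Geer (2011, Theorem 6.2). It expands the criterion into a score and a Gram matrix, and bounds both in the sup-norm. In GMM each of these is a product of sample averages, so four stochastic terms arise, and they are handled by moderate deviation theory for self-normalized sums. A calculation in two cases follows. For linear regression, Koltchinskii et al. (2011) and van de Geer (2014, Theorem 1.3.2) shorten and sharpen this calculation through the first-order conditions, and de Castro (2013) replaces the cone condition by an inequality valid for all vectors. These arguments still take as inputs a bound on the score and a condition on the sample design. Caner and Kock (2018) bound the error of penalized GMM with more regressors than observations, under exact sparsity and stronger moment conditions.

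Compressed sensing treats noise differently. There the noise is an arbitrary vector of small Euclidean norm, and error bounds come from the *robust null space property* (Foucart and Rauhut, 2013, Section 4.3). Adcock et al. (2019) and Foucart et al. (2023) analyze the Lasso in this way, and their arguments are the closest to our deterministic step. The approach is too crude for ordinary regression, where the average squared error term does not vanish.

Our observation is that it suffices for Shi's theorem. With $L$ instruments and $n$ observations, the sample moment vector at the true parameter has norm $O_p(\sqrt{L/n})$. The assumed tuning parameter exceeds $\sqrt{L/n}$ by a diverging factor. We can therefore leave the criterion unexpanded and treat its square root as a distance, as Pakes and Pollard (1989) do in fixed dimension. The score and the Gram matrix never have to be estimated. What remains is one variance calculation and one maximal inequality, which we prove in a few lines by the method of Bercu and Touati (2008).

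The theorem as printed omits the weighting matrix from the compatibility constant, and it can fail when that matrix is small. We prove the version with the matrix restored, which is the one that Shi's argument addresses, and we reduce its constants from 8 and 32 to 4 and 8. The printed version follows when the eigenvalues of the weighting matrix are at least $1/4$.

Section 2 sets up the model, Section 3 states the assumptions and results, and Section 4 shows that the correction is necessary. The Appendix contains all proofs. Sections A.1–A.3 form the complete proof of the main theorem.

## 2. SETTING AND ESTIMATION

For each $n$ we observe an i.i.d. sample $(y_i,x_i,z_i)_{i=1}^n$ with

$$y_i=x_i'\beta^0+\epsilon_i,\qquad \mathbb E[z_i\epsilon_i]=0.$$

The regressors $x_i\in\mathbb R^K$ have zero mean and unit variance, and $z_i\in\mathbb R^L$ are the instruments. The dimensions, parameters and distributions may vary with $n$, and we mostly suppress that index.

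**Assumption 1.** $K\le L$, $K\to\infty$, and $n^{-1}L\log L\to0$.

Stack the data in $y$, $X$ and $Z$, and define

$$g(\beta):=Z'(y-X\beta)/n,\qquad G:=Z'X/n,\qquad \Sigma=(\sigma_{lk}):=\mathbb E[z_ix_i'].$$

The $k$th columns of $G$ and $\Sigma$ are $G_k$ and $\Sigma_k$. A symmetric positive-definite weighting matrix $W$, possibly random, gives the norm $\|v\|_W:=(v'Wv)^{1/2}$. Put $q(\beta):=\|g(\beta)\|_W$. For a tuning parameter $\rho>0$, GMM-Lasso is any

$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^K}\left\{q(\beta)^2+\rho\|\beta\|_1\right\}.$$

Errors are measured by the $l_1$-norm and by $d_n(\delta):=\|G\delta\|_W^2$. Because $g(b)-g(\beta)=G(\beta-b)$, the triangle inequality gives

$$|q(\beta)-q(b)|\le\sqrt{d_n(\beta-b)}\le q(\beta)+q(b)\qquad\text{for all }\beta,b\in\mathbb R^K. \tag{1}$$

## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Relevance of Instruments

Let $S:=\{k:|\beta_k^0|\ge\rho\}$ index the large coefficients, and let $t_0:=\sum_k|\beta^0_k|\,1\{|\beta^0_k|\le\rho\}$. For a vector $\delta$, we obtain $\delta_S$ by setting the coordinates outside $S$ to zero. Define

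$$\mathscr B(S):=\{b:b_{S^c}=0\},\qquad \mathscr C(S):=\{\delta:\|\delta_{S^c}\|_1\le3\|\delta_S\|_1\}.$$

The strength of the instruments enters through

$$\psi:=\sup_{\delta\in\mathscr C(S)\setminus\{0\}}\frac{\|\delta_S\|_1^2}{\|\Sigma\delta\|_2^2},\qquad \psi_W:=\sup_{\delta\in\mathscr C(S)\setminus\{0\}}\frac{\|\delta_S\|_1^2}{\|\Sigma\delta\|_W^2}.$$

The first is Shi's $\psi(S_{0n})$, that is, $|S|$ divided by the squared compatibility constant. The second is its weighted version. If $\underline\phi$ denotes the smallest eigenvalue of $W$, then

$$\psi_W\le\psi/\underline\phi. \tag{2}$$

Like Shi's definition, these presuppose $S\ne\emptyset$. Section A.4 shows that the main theorem also holds for empty $S$, with the convention $\psi=\psi_W=0$.

Set $\lambda:=\sqrt{n^{-1}L\log(KL)}$.

**Assumption 2.** $\rho\to0$, $\liminf_{n\to\infty}\rho/\lambda>0$, and $\rho\psi\to0$.

### 3.2. Regularity Conditions

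Below, $C_1,\dots,C_5$ are finite constants, and "w.p.a.1" abbreviates "with probability approaching one."

**Assumption 3.** (a) The eigenvalues of $W$ lie in $[1/C_1,C_1]$ w.p.a.1. (b) $\max_k\|\Sigma_k\|_2^2\le C_2$ for all large $n$.

**Assumption 4.** (a) $\max_{l,k}\mathbb E[(z_{il}x_{ik}-\sigma_{lk})^2]\le C_3$. (b) $\max_l\mathbb E[(z_{il}\epsilon_i)^2]\le C_4$. (c) $\max_{l,k}n^{-1}\sum_{i=1}^n(z_{il}x_{ik}-\sigma_{lk})^2\le C_5$ w.p.a.1.

**Remark 5.** After relabeling constants, Assumptions 1–4 follow from Shi's Assumptions 1, 2, 5 and 7, respectively. We do not need his third moments, his lower bounds on variances, his condition 7(d), or $t_0\to0$. Any positive lower limit of $\rho/\lambda$ is allowed, whereas he requires a sufficiently large one.

### 3.3. Main Results

Shi's Theorem 10 asserts that, w.p.a.1,

$$d_n(\widehat\beta-\beta^0)+\rho\|\widehat\beta-\beta^0\|_1\le\min_{b\in\mathscr B(S)}\left[8d_n(b-\beta^0)+\rho\|b-\beta^0\|_1+32\rho^2\psi\right]. \tag{3}$$

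In the display following its equation (23), his proof uses $\|\delta_S\|_1^2\le\psi\,\delta'\Sigma'W\Sigma\delta$ for $\delta\in\mathscr C(S)$. This is the defining property of $\psi_W$, so the statement to be proved is (3) with $\psi_W$ in place of $\psi$.

Sampling error enters our proof through two numbers,

$$\nu:=q(\beta^0)=\|Z'\epsilon/n\|_W,\qquad r:=\max_{k\le K}\|G_k-\Sigma_k\|_W.$$

**Lemma 6.** *Under Assumptions 1, 3(a) and 4, (a) $\nu=o_p(\lambda)$ and (b) $r=O_p(\lambda)$.*

The next lemma is deterministic and holds for every $\rho>0$.

**Lemma 7.** *Suppose that $\psi_W<\infty$ and $r\sqrt{\psi_W}\le1/4$, and put $\tau:=\rho\sqrt{\psi_W}$. Then, for every $b\in\mathscr B(S)$,*

$$d_n(\widehat\beta-\beta^0)+\rho\|\widehat\beta-b\|_1\le4d_n(b-\beta^0)+6(\tau+\nu)^2. \tag{4}$$

Under our assumptions $\nu/\tau\to0$ in probability, and the oracle inequality follows.

**Theorem 8.** *Under Assumptions 1–4, w.p.a.1,*

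$$d_n(\widehat\beta-\beta^0)+\rho\|\widehat\beta-\beta^0\|_1\le\min_{b\in\mathscr B(S)}\left[4d_n(b-\beta^0)+\rho\|b-\beta^0\|_1+8\rho^2\psi_W\right], \tag{5}$$

*and the last term is at most $8C_1\rho^2\psi$. If in addition $\underline\phi\ge1/4$ w.p.a.1, then (3) holds as printed.*

**Remark 9.** The shortest other route known to us applies van de Geer (2014, Theorem 1.3.2) to the design $W^{1/2}G$. That theorem rests on the subgradient conditions, a three-point identity and a case distinction. To apply it, one must also bound the score $\|G'Wg(\beta^0)\|_\infty$ and pass from the sample compatibility constant to the population one. Lemma 7 replaces all of these steps by a comparison of the objective at $\widehat\beta$ and at $b$, in which (1) is the only property of $q$ that is used. The first-order route does have the merit of attaining leading constant one, which neither (3) nor (5) claims.

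The same calculation gives the rate in Shi's Corollary 12 with explicit constants.

**Corollary 10.** *Under Assumptions 1–4, $\|\widehat\beta-\beta^0\|_1\le4t_0+8C_1\rho\psi$ w.p.a.1.*

## 4. THE ROLE OF THE WEIGHTING MATRIX

Scaling $W$ down strengthens the penalty relative to the GMM criterion and so increases the shrinkage bias. The term $32\rho^2\psi$ in (3) does not respond to this change. The following example makes the point precise.

Let $z_{i1},\dots,z_{iL},\epsilon_i$ be independent, each equal to $\pm1$ with probability $1/2$. Fix $C_1\ge1$ and set

$$K=L=\lceil n^{1/4}\rceil,\quad x_{ik}=\frac{z_{ik}+\epsilon_i}{\sqrt2},\quad\beta^0=(1,0,\dots,0)',\quad\rho=n^{-1/4},\quad W=I/C_1.$$

Then $\Sigma=I/\sqrt2$, $S=\{1\}$, $\psi=2$, $t_0=0$ and $\rho/\lambda\to\infty$. The variables $z_{il}x_{ik}-\sigma_{lk}$ and $z_{il}\epsilon_i$ are bounded in absolute value by $\sqrt2$ and have variance at least $1/2$. Hence all of Shi's assumptions hold.

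**Proposition 11.** *In this model, $\rho\|\widehat\beta-\beta^0\|_1>\frac14C_1\rho^2\psi$ w.p.a.1.*

Since $\beta^0\in\mathscr B(S)$, the right-hand side of (3) equals $32\rho^2\psi$. Thus (3) fails w.p.a.1 when $C_1\ge128$. More generally, any coefficient of $\rho^2\psi$ that is valid under the assumptions must be at least $C_1/4$. The coefficient $8C_1$ in Theorem 8 therefore has the right order. We do not determine the exact value of $C_1$ at which the coefficient 32 ceases to be valid.

## 5. CONCLUSION

In Shi's asymptotic framework, the tuning parameter dominates the norm of the sample moments at the true parameter. Once the weighting matrix is included in the compatibility constant, this fact reduces the oracle inequality to a comparison of distances. The argument relies on $\rho$ being large relative to $\sqrt{L/n}$, and we make no claim that (5) holds for smaller tuning parameters.

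## APPENDIX: PROOFS

### A.1. Proof of Lemma 6

By Assumption 3(a), $\|\cdot\|_W\le\sqrt{C_1}\|\cdot\|_2$ w.p.a.1, so it suffices to bound Euclidean norms.

*Proof of Part (a).* The vectors $z_i\epsilon_i$ are i.i.d. with mean zero, so $\mathbb E\|Z'\epsilon/n\|_2^2\le C_4L/n=o(\lambda^2)$. Markov's inequality gives the claim. □

*Proof of Part (b).* For every real $u$,

$$e^{u-u^2}\le\frac1{1-u+u^2}\le1+u+u^2,$$

because $e^{u^2-u}\ge1-u+u^2>0$ and $(1-u+u^2)(1+u+u^2)=1+u^2+u^4$. Fix $(l,k)$, and put $\Delta_i:=(z_{il}x_{ik}-\sigma_{lk})/\sqrt n$ and $t:=\sqrt{\log(KL)}$. Taking $u=\pm t\Delta_i$ and using independence, we get

$$\mathbb E\exp\Big(\pm t\sum_i\Delta_i-t^2\sum_i\Delta_i^2\Big)\le(1+C_3t^2/n)^n\le e^{C_3t^2}.$$

By Markov's inequality, the exponent on the left exceeds $(C_3+2)t^2$ with probability at most $e^{-2t^2}=(KL)^{-2}$. The union of these events over $l$, $k$ and both signs has probability at most $2/(KL)\to0$. Together with Assumption 4(c), this shows that w.p.a.1

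$$\Big|\sum_i\Delta_i\Big|\le(C_3+C_5+2)t\qquad\text{for all }(l,k).$$

The $(l,k)$ entry of $G-\Sigma$ is $n^{-1/2}\sum_i\Delta_i$, so every column has Euclidean norm at most $(C_3+C_5+2)\lambda$. □

### A.2. Proof of Lemma 7

*Proof.* Let $h:=\widehat\beta-b$. We first note a robust null space inequality, in the form used by de Castro (2013):

$$\|h_S\|_1\le\tfrac14\|h\|_1+\sqrt{\psi_W}\,\|Gh\|_W. \tag{6}$$

Outside $\mathscr C(S)$ the first term on the right suffices. Inside it, $\|h_S\|_1\le\sqrt{\psi_W}\|\Sigma h\|_W\le\sqrt{\psi_W}(\|Gh\|_W+r\|h\|_1)$, and $r\sqrt{\psi_W}\le1/4$.

Next,

$$\begin{aligned}
q(\widehat\beta)^2-q(b)^2&\le\rho\big(\|b\|_1-\|\widehat\beta\|_1\big)&&\text{by optimality of }\widehat\beta\\
&\le\rho\big(2\|h_S\|_1-\|h\|_1\big)&&\text{since }b_{S^c}=0\\
&\le2\tau\big(q(\widehat\beta)+q(b)\big)-\tfrac12\rho\|h\|_1&&\text{by (6) and (1).}
\end{aligned}$$

Completing the square yields

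$$\big(q(\widehat\beta)-\tau\big)^2+\tfrac12\rho\|h\|_1\le\big(q(b)+\tau\big)^2. \tag{7}$$

By (1), $d_n(\widehat\beta-\beta^0)^{1/2}\le q(\widehat\beta)+\nu$ and $q(b)\le d_n(b-\beta^0)^{1/2}+\nu$. We apply $(u+v)^2\le2u^2+2v^2$ once before and once after (7):

$$\begin{aligned}
d_n(\widehat\beta-\beta^0)+\rho\|h\|_1&\le2\big(q(\widehat\beta)-\tau\big)^2+2(\tau+\nu)^2+\rho\|h\|_1\\
&\le2\big(q(b)+\tau\big)^2+2(\tau+\nu)^2\\
&\le4d_n(b-\beta^0)+6(\tau+\nu)^2.\qquad\square
\end{aligned}$$

### A.3. Proof of Theorem 8

*Proof.* Assumption 2 gives $\lambda=O(\rho)$. By Lemma 6(b) and (2), $r^2\psi_W=O_p(\rho^2\psi)=o_p(1)$, so Lemma 7 applies w.p.a.1.

For $k\in S$, the $k$th unit vector lies in $\mathscr C(S)$. Hence $\psi_W\ge\|\Sigma_k\|_W^{-2}\ge1/(C_1C_2)$ and $\tau\ge\rho/\sqrt{C_1C_2}$ w.p.a.1. Since $\nu=o_p(\rho)$ by Lemma 6(a), we have $\nu\le\tau/7$ w.p.a.1, and then $6(\tau+\nu)^2\le8\tau^2=8\rho^2\psi_W$.

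None of these events depends on $b$. Inequality (5) now follows from (4) and $\|\widehat\beta-\beta^0\|_1\le\|\widehat\beta-b\|_1+\|b-\beta^0\|_1$. The remaining assertions follow from (2). □

### A.4. Proof of Corollary 10 and the Case of Empty $S$

*Proof of Corollary 10.* Repeat Section A.2 with $b=\beta^0$. As $b_{S^c}$ need not vanish, the bound on the penalty becomes

$$\|b\|_1-\|\widehat\beta\|_1\le2\|h_S\|_1-\|h\|_1+2\|b_{S^c}\|_1,$$

where $\|b_{S^c}\|_1\le t_0$. This adds $2\rho t_0$ to the right-hand side of (7), and $4\rho t_0$ to that of (4). On the events of Section A.3 we obtain $\rho\|\widehat\beta-\beta^0\|_1\le4\rho t_0+8C_1\rho^2\psi$. □

*Empty $S$.* Here $\mathscr B(S)=\{0\}$ and $\psi=\psi_W=0$ by convention. Expanding $q(\widehat\beta)^2+\rho\|\widehat\beta\|_1\le q(b)^2+\rho\|b\|_1$ around $\beta^0$ gives, for any $b\in\mathbb R^K$,

$$d_n(\widehat\beta-\beta^0)+\rho\|\widehat\beta\|_1\le d_n(b-\beta^0)+\rho\|b\|_1+2g(\beta^0)'WG(\widehat\beta-b).$$

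By the Cauchy–Schwarz inequality and Lemma 6, w.p.a.1 the last term is at most

$$2\nu\big(\sqrt{C_1C_2}+r\big)\|\widehat\beta-b\|_1\le\tfrac12\rho\|\widehat\beta-b\|_1.$$

Taking $b=0$ yields $d_n(\widehat\beta-\beta^0)+\rho\|\widehat\beta\|_1\le2d_n(\beta^0)$, which implies (5). Taking $b=\beta^0$ and using $\|\widehat\beta\|_1\ge\|\widehat\beta-\beta^0\|_1-\|\beta^0\|_1$ yields $\|\widehat\beta-\beta^0\|_1\le4\|\beta^0\|_1=4t_0$, which is Corollary 10. □

### A.5. Proof of Proposition 11

*Proof.* Since $\psi=2$, we must show that $\|\widehat\beta-\beta^0\|_1>C_1\rho/2$ w.p.a.1. If $\widehat\beta_1=0$, the left-hand side is at least 1, which suffices for large $n$. Otherwise the objective is differentiable in its first coordinate at $\widehat\beta$, and so $|G_1'g(\widehat\beta)|=C_1\rho/2$.

By Lemma 6, w.p.a.1 we have $\max_k\|G_k\|_2\le3/4$ and $\|g(\beta^0)\|_2\le\rho/4$. As $g(\widehat\beta)=g(\beta^0)-G(\widehat\beta-\beta^0)$,

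$$\frac{C_1\rho}2\le\frac34\Big(\frac\rho4+\frac34\|\widehat\beta-\beta^0\|_1\Big).$$

Because $C_1\ge1$, this gives $\|\widehat\beta-\beta^0\|_1\ge5C_1\rho/9>C_1\rho/2$. □

## REFERENCES

Adcock, B., Bao, A., Brugiapaglia, S. (2019). Correcting for unknown errors in sparse high-dimensional function approximation. *Numerische Mathematik* 142:667–711.

Bercu, B., Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *The Annals of Applied Probability* 18(5):1848–1869.

Bühlmann, P., van de Geer, S. (2011). *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Springer.

Caner, M. (2009). Lasso-type GMM estimator. *Econometric Theory* 25(1):270–290.

Caner, M., Kock, A. B. (2018). High dimensional linear GMM. arXiv:1811.08779.

de Castro, Y. (2013). A remark on the lasso and the Dantzig selector. *Statistics and Probability Letters* 83(1):304–314.

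Foucart, S., Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Foucart, S., Tadmor, E., Zhong, M. (2023). On the sparsity of LASSO minimizers in sparse data recovery. *Constructive Approximation* 57:901–919.

Koltchinskii, V., Lounici, K., Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics* 39(5):2302–2329.

Pakes, A., Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57(5):1027–1057.

Shi, Z. (2016). Estimation of sparse structural parameters with many endogenous variables. *Econometric Reviews* 35(8–10):1582–1608.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58:267–288.

van de Geer, S. (2014). Statistical theory for high-dimensional models. Lecture notes, arXiv:1409.8557.
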